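\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\pe}{\xrightarrow{+}}
\newcommand{\me}{\xrightarrow{-}}
\newcommand{\de}{\xrightarrow{\vee}}
\newcommand{\coNEXP}{\ensuremath{\mathrm{coNEXPTIME}}}

\title{Dependency Graphs and the Decidability of\\ Equivalences in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
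Two logic programs are uniformly equivalent if they have the same answer sets whenever the same finite set of facts is added to both. For programs with variables this is undecidable, and Eiter, Fink, and Woltran asked where the boundary of decidability lies. We determine it for all classes of safe, function-free disjunctive programs that are specified by the permitted dependencies between predicates, that is, by homomorphisms of dependency graphs. There is a largest decidable class of this kind. Its members, which we call tame, are recognizable in polynomial time and include all tight programs, all positive programs, and all constraint-free stratified disjunctive programs. Uniform equivalence of tame programs is \coNEXP-complete, and a counterexample needs no more new constants than there are variables in a rule. Every dependency graph that is not tame gives an undecidable class. We obtain corresponding dichotomies for relativized uniform and relativized strong equivalence, provided that internal predicates do not occur in disjunctive heads. Finally, for constraint-free normal programs, uniform equivalence is decidable if both programs have a total well-founded model on every set of facts, and undecidable if they are only known to have a unique answer set on every set of facts.

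\medskip\noindent
{\bf Keywords:} answer set semantics, uniform equivalence, relativized equivalence, Datalog, decidability, dichotomy.
\end{abstract}

\section{Introduction}

An encoding in answer set programming is written once, with variables, and is then run on many sets of facts. A simplification of the encoding is correct if it preserves the answer sets on all of them. Eiter, Fink, and Woltran~\cite{EFW} developed the theory of this requirement for propositional programs, and left its extension to programs with variables as a main open issue. Since undecidability arises there, they asked which classes of programs admit a decision procedure for their notions of equivalence, and at what cost~\cite[Sections~7.2 and~8]{EFW}.

Most familiar classes, such as the normal, positive, stratified, acyclic, and tight programs, are defined by stating how predicates may depend on each other. In this paper we answer the question for uniform equivalence and all classes defined in this way. More precisely, we take an arbitrary family of graphs and consider the programs whose dependencies map homomorphically into one of them. Programs are safe and function-free. No bound is placed on arities or on the number of variables, and no guards are required.

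\paragraph{Notions of Equivalence.}
Programs $P$ and $Q$ are \emph{uniformly equivalent}~\cite{Sagiv,Maher} if $P\cup R$ and $Q\cup R$ have the same answer sets for every finite set $R$ of facts. They are \emph{strongly equivalent}~\cite{LPV} if this holds for every program $R$. In the \emph{relativized} versions~\cite{Lin,EFW}, some predicates are internal and may not be used in $R$.

\begin{example}\label{ex:reach}
Let $P$ be the following program, which selects edges and reports the nodes that are cut off.
\[
\begin{array}{ll}
\mathit{in}(x,y)\vee \mathit{out}(x,y)\la \mathit{edge}(x,y); &
\mathit{reach}(x)\la \mathit{start}(x);\\
\mathit{reach}(y)\la \mathit{reach}(x),\mathit{in}(x,y); &
\mathit{lost}(x)\la \mathit{node}(x),\naf \mathit{reach}(x).
\end{array}
\]
Let $Q$ result from replacing the first rule by the two rules
\[
\mathit{in}(x,y)\la \mathit{edge}(x,y),\naf \mathit{out}(x,y);\qquad
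\mathit{out}(x,y)\la \mathit{edge}(x,y),\naf \mathit{in}(x,y).
\]
The programs are uniformly but not strongly equivalent. Although $Q$ is neither positive, stratified, nor tight, our decision procedure applies to this pair. It still applies after adding the constraint $\la \mathit{reach}(x),\mathit{unsafe}(x)$. The constraint $\la \mathit{lost}(x)$, however, creates a pattern of dependencies under which uniform equivalence is undecidable.
\end{example}

The distinction in the example is captured by one notion. The \emph{shadow} of a set of predicates consists of everything that is reached from it by one negative dependency followed by any number of positive ones. A program is \emph{tame} if, for each component of positive recursion, the shadow of the component reaches no constraint and has no dependency leading back into the component.

\paragraph{Main Contributions.}
\begin{itemize}
\item We show that two tame programs are uniformly equivalent iff they have the same SE-models $(X,Y)$ among those in which $Y\setminus X$ has at most one atom or lies within a recursive component of each program (Theorem~\ref{thm:char}). The two dependency graphs may be unrelated, and their union need not be tame. It follows that counterexamples need at most $k$ new constants, where $k$ is the largest number of variables in a rule (Theorem~\ref{thm:small}).

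\item We prove a dichotomy (Theorem~\ref{thm:main}). For the class given by any nonempty family of graphs, uniform equivalence is \coNEXP-complete if all the graphs are tame, and undecidable otherwise. Thus, whenever uniform equivalence is decidable for such a class, it is no harder than strong equivalence.

\item We prove corresponding dichotomies for relativized uniform and relativized strong equivalence, assuming that internal predicates do not occur in disjunctive heads (Theorem~\ref{thm:rel}). For normal programs this assumption is vacuous. The two notions have different boundaries, both described by shadows.

\item We treat two semantic generalizations of stratification for constraint-free normal programs (Theorem~\ref{thm:total}). The bound of $k$ constants remains valid if the well-founded model is total on every set of facts. If only the uniqueness of the answer set is guaranteed, the problem is undecidable.
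\end{itemize}

\paragraph{Related Work.}
Sagiv~\cite{Sagiv} showed that uniform equivalence of Datalog programs is decidable, in contrast to query equivalence~\cite{Shmueli}. Levy and Sagiv~\cite{LS} extended his method to stratified negation and order constraints. The closest work is due to Eiter, Fink, Tompits, and Woltran. In~\cite{EFTW05} they prove that strong equivalence of programs with variables is \coNEXP-complete and that uniform equivalence is undecidable; for positive programs the two notions coincide~\cite{EFW}. In~\cite{EFTW07} they study stratified and acyclic programs and prove undecidability for Horn programs with one negative constraint.

That result corresponds to the first of the four cases in our undecidability proof, which follows these authors in reducing from the comparison of Datalog queries. We do not claim novelty for it, or for the positive and the disjunction-free stratified or acyclic cases taken separately. Our contribution is the decidability of the whole tame class, the proof that it is the largest, and the relativized and semantic results.

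We work with unfounded sets~\cite{VRS,LRS}, whose connection with uniform equivalence is developed in~\cite{GSTW}. Lemma~\ref{lem:piece} is a form of the standard argument behind loop formulas~\cite{LZ}. Fink~\cite{Fink} characterizes uniform equivalence of arbitrary infinite theories by countermodels. A different route to decidability restricts arities or requires guards~\cite{HMSS,BL,BPR}. Such restrictions are not visible in the dependency graph and are orthogonal to our classification.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} collects notation and the results we use. Section~\ref{sec:char} introduces tame programs and characterizes their uniform equivalence, and Section~\ref{sec:dich} proves the dichotomy. Sections~\ref{sec:rel} and~\ref{sec:sem} deal with relativized equivalence and with semantically restricted programs. Section~\ref{sec:concl} lists what remains open.

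\section{Preliminaries}\label{sec:prelim}

A rule $r$ has the form
\[
a_1\vee\dots\vee a_l\la a_{l+1},\dots,a_m,\naf a_{m+1},\dots,\naf a_n,
\]
where the $a_i$ are function-free atoms. There are no built-in predicates. We write $H(r)$, $B^+(r)$, and $B^-(r)$ for the three groups of atoms. The rule is a \emph{constraint} if $l=0$ and \emph{normal} if $l\le 1$. A \emph{program} is a finite set of rules that are \emph{safe}: each variable of $r$ occurs in $B^+(r)$. A predicate is \emph{intensional} in a program if it occurs in a head, and \emph{extensional} otherwise. Facts are ground atoms over an infinite supply of constants.

When comparing $P$ and $Q$, we fix a finite vocabulary that includes their predicates and constants. A \emph{domain} is a set $D$ of constants that includes those of the vocabulary, and its \emph{size} is the number of further constants. We write $\At_D$ for the set of ground atoms over $D$, and $P_D$ for the set of ground instances of $P$ over $D$. We put $X|_D=X\cap\At_D$. The subscript of $P_D$ is omitted when $D$ is fixed.

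The reduct $P^Y$ of a ground program contains the rule $r^Y=(H(r)\la B^+(r))$ for each $r\in P$ with $B^-(r)\cap Y=\emptyset$. The \emph{answer sets} of $P$ are the sets $Y$ that are minimal models of $P^Y$~\cite{GL}. For a program with variables, $\AS(P)$ denotes the set of answer sets of $P_D$. By safety, it does not depend on $D$.

\begin{definition}
Let $A$ be a set of predicates. We write $P\equiv_s^A Q$ if $\AS(P\cup R)=\AS(Q\cup R)$ for every program $R$ with predicates in $A$. We write $P\equiv_u^A Q$ if this holds for every finite set $R$ of facts with predicates in $A$. The superscript is dropped if $A$ contains all predicates.
\end{definition}

We say that an equivalence holds \emph{over $D$} if it holds for $P_D$ and $Q_D$ with ground, possibly infinite, contexts $R$ over $\At_D$. Atoms foreign to both programs are irrelevant in contexts~\cite[Section~4]{EFW}. Hence, by safety, each equivalence holds iff it holds over all finite domains.

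An \emph{SE-model}~\cite{Turner} of a ground program $P$ is a pair $(X,Y)$ with $X\subseteq Y$, $Y\models P$, and $X\models P^Y$. The set of these pairs is $\SE(P)$. A subset $U$ of a model $Y$ is \emph{$P$-unfounded in $Y$} if $(Y\setminus U,Y)\in\SE(P)$. A model $Y\supseteq F$ of $P$ is an answer set of $P\cup F$ iff no nonempty $P$-unfounded set in $Y$ is disjoint from $F$. Taking $F=Y$ and $F=Y\setminus U$ gives the following form of the characterization in~\cite{EFW}.

\begin{proposition}\label{prop:ue}
$P\equiv_u Q$ holds over $D$ iff $P_D$ and $Q_D$ have the same models and, in each model, every nonempty set that is unfounded for one program includes a nonempty set that is unfounded for the other.
\end{proposition}

For a set $A$ of ground atoms, an \emph{$A$-SE-model} of $P$ is a pair $(X,Z)$ such that $Z\models P$, no $Z'\subset Z$ with $Z'\cap A=Z\cap A$ is a model of $P^Z$, and either $X=Z$, or $X\subset Z\cap A$ and $X=X'\cap A$ for some model $X'\subseteq Z$ of $P^Z$.

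\begin{proposition}[\cite{EFW}]\label{prop:ase}
Two ground programs are strongly equivalent relative to $A$ iff they have the same $A$-SE-models.
\end{proposition}

Our lower bounds rest on three classical results.
\begin{itemize}
\item[(F1)] Let $\Pi_1,\Pi_2$ be definite Horn programs with nullary intensional predicates $\goal_1,\goal_2$, such that no intensional predicate of one occurs in the other. Write $\Pi_1\sqsubseteq\Pi_2$ if $\Pi_2$ derives $\goal_2$ from every finite set of extensional facts from which $\Pi_1$ derives $\goal_1$. This relation is undecidable, even for predicates of arity at most two~\cite{Shmueli}.
\item[(F2)] Satisfiability of a finite set $\Sigma$ of function-free clauses without equality is NEXPTIME-complete~\cite{Lewis}.
\item[(F3)] Finite satisfiability of $\Sigma\wedge\bigwedge_i\forall\bar x\exists y\,f_i(\bar x,y)$ is undecidable, where $\Sigma$ is as in (F2) and the $f_i$ are predicates. This is Trakhtenbrot's theorem (see~\cite{BGG}), after introducing predicates for subformulas and for the choice of existential witnesses.
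\end{itemize}
We also use the splitting theorem~\cite{LT}: if no head predicate of $P_2$ occurs in $P_1$, then the answer sets of $P_1\cup P_2$ are the answer sets of $P_2\cup Y$ for $Y\in\AS(P_1)$.

\section{Uniform Equivalence of Tame Programs}\label{sec:char}

\subsection{Introducing Tame Programs}

The \emph{targets} of a rule are the predicates in its head. The target of a constraint is a special symbol $\bot$. The \emph{dependency graph} of a program has the predicates and $\bot$ as vertices. For each rule $r$ and each target $q$ of $r$, it has an edge $p\pe q$ for every predicate $p$ in $B^+(r)$, and an edge $p\me q$ for every predicate $p$ in $B^-(r)$. Two different atoms in one head, with predicates $p$ and $q$, give \emph{disjunctive} edges $p\de q$ and $q\de p$.

\begin{definition}
A \emph{scheme} is a finite directed graph $G$ with edges of these three kinds, in which $\de$ is symmetric and a distinguished vertex $\bot$ has no outgoing edge. Loops are allowed. A program is a \emph{$G$-program} if there is a map $h$ from its intensional predicates to the vertices other than $\bot$ which, extended by $h(\bot)=\bot$, sends every edge leaving an intensional predicate to an edge of $G$ of the same kind.
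\end{definition}

Extensional predicates may thus be used freely. A family $\mathcal G$ of schemes defines the class of programs that are $G$-programs for some $G\in\mathcal G$. For instance, the schemes without disjunctive edges define the normal programs, those without cycles of positive edges define the \emph{tight} programs, and those without cycles through a negative edge define the \emph{stratified} programs.

\begin{definition}
A \emph{recursive component} of a scheme is a strongly connected component of its positive edges that contains a cycle. The \emph{shadow} $\Sh(C)$ of a set $C$ of vertices consists of the end points of all walks
\[
v_0\me v_1\pe\cdots\pe v_m\qquad(v_0\in C,\ m\ge1).
\]
The scheme is \emph{tame} if, for every recursive component $C$, we have $\bot\notin\Sh(C)$ and no edge of any kind leads from $\Sh(C)$ into $C$. A program is tame if its dependency graph is.
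\end{definition}

In a tame scheme $C\cap\Sh(C)=\emptyset$, since every vertex of $C$ has a positive edge into $C$. If $G$ is tame, then so is every $G$-program. Indeed, recursive components and shadows contain no extensional predicates, and $h$ maps each recursive component into a recursive component and its shadow into the corresponding shadow.

Tameness can be checked in polynomial time. Tight programs are tame, as they have no recursive component. So are all programs in which no recursive predicate is negated, among them the positive ones. Constraint-free stratified programs are tame because $\Sh(C)$ lies in strata strictly above $C$. In Example~\ref{ex:reach} the only recursive component is $\{\mathit{reach}\}$, and its shadow is $\{\mathit{lost}\}$.

\subsection{A Characterization for Uniform Equivalence}

Fix tame programs $P$ and $Q$ and a domain $D$, finite or infinite. The components and shadows of a program are taken in its dependency graph. Any tame graph obtained by adding edges would serve equally well in the proofs, which we shall use in Section~\ref{sec:rel}. We identify a set of predicates with the set of all its atoms in $\At_D$.

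\begin{lemma}\label{lem:piece}
Every nonempty $P$-unfounded set $U$ in a model $Y$ includes a nonempty $P$-unfounded set that is a singleton or lies in a recursive component of $P$.
\end{lemma}

\begin{proof}
Among the strongly connected components of the positive edges that meet $U$, choose one, $K$, that receives no positive edge from the others. Let $V=U\cap K$ if $K$ is recursive, and let $V$ be a singleton subset of $U\cap K$ otherwise.

Suppose that $Y\setminus V$ violates $r^Y\in P^Y$. Since $Y\models r$, the head of $r$ meets $V$. An atom of $B^+(r)\cap U$ would give a positive edge into $K$. By the choice of $K$ this atom would lie in $K$, so $K$ would be recursive and the atom would lie in $V$, contrary to $B^+(r)\subseteq Y\setminus V$. Hence $B^+(r)\subseteq Y\setminus U$, and $Y\setminus U$ violates $r^Y$ as well. This contradicts the unfoundedness of $U$.
\end{proof}

The next lemma is the reason for considering shadows. It expresses unfoundedness within a recursive component by classical satisfaction, on which uniformly equivalent programs agree.

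\begin{lemma}\label{lem:shadow}
Let $C$ be a recursive component of $P$ with shadow $S$, let $Y\models P$, and let $U\subseteq Y\cap C$. Then:
\begin{itemize}
\item[(i)] $U$ is $P$-unfounded in $Y$ iff $(Y\setminus U)\cup S\models P$;
\item[(ii)] $Y\cup S\models P$;
\item[(iii)] $U$ is $P$-unfounded in $Y$ iff it is $P$-unfounded in $Y\cup S$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $X=Y\setminus U$. Suppose $X\models P^Y$, and let the body of $r\in P$ be true in $X\cup S$. If $B^+(r)$ meets $S$ or $B^-(r)$ meets $C$, then all targets of $r$ are in the shadow. As $\bot$ is not, the head of $r$ is a nonempty subset of $S$. Otherwise $B^+(r)\subseteq X$, and $B^-(r)$ is disjoint from $X\cup C\supseteq Y$, so the head meets $X$. In both cases $X\cup S\models r$.

Conversely, suppose that $X$ violates $r^Y\in P^Y$. Since $Y\models r$, the head of $r$ meets $U\subseteq C$. The shadow is disjoint from $C$ and has no edge into $C$, so $r$ contains no atom of $S$. Hence $X\cup S$ violates $r$. This proves (i).

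Item (ii) is the case $U=\emptyset$. Item (iii) follows from (i), since $((Y\cup S)\setminus U)\cup S=X\cup S$.
\end{proof}

\begin{definition}
A set $U$ of atoms is \emph{narrow} if $|U|\le1$, or if $U\subseteq C\cap C'$ for a recursive component $C$ of $P$ and a recursive component $C'$ of $Q$. A pair $(X,Y)$ with $X\subseteq Y$ is narrow if $Y\setminus X$ is.
\end{definition}

\begin{theorem}\label{thm:char}
Let $P$ and $Q$ be tame programs and $D$ any domain. Then $P\equiv_u Q$ holds over $D$ iff $P_D$ and $Q_D$ have the same narrow SE-models.
\end{theorem}

\begin{proof}
For the only-if direction, Proposition~\ref{prop:ue} shows that the programs have the same models and the same unfounded singletons. Let $C$ and $C'$ be recursive components of $P$ and $Q$, with shadows $S$ and $S'$. Let $U\subseteq C\cap C'$ be $P$-unfounded in a model $Y$, and put $X=Y\setminus U$. By symmetry, it suffices to show that $U$ is $Q$-unfounded in $Y$.

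By Lemma~\ref{lem:shadow}(i) for $P$, the set $X\cup S$ is a model. By Lemma~\ref{lem:shadow}(ii) for $Q$, so are $X\cup S\cup S'$ and $Y\cup S'$. Choose a model $Z$ that is minimal subject to
\[
X\cup S'\subseteq Z\subseteq Y\cup S'.
\]
For infinite $D$ it exists by Zorn's lemma: rules are finite, so the intersection of a chain of models is a model. Let $V=Z\setminus(X\cup S')$. Then $V\subseteq U$, and $(Z\setminus V)\cup S=X\cup S\cup S'$ is a model. Hence $V$ is $P$-unfounded in $Z$.

If $V$ were nonempty, it would include a nonempty set $W$ that is $Q$-unfounded in $Z$, by Proposition~\ref{prop:ue}. Then $(Z\setminus W)\cup S'=Z\setminus W$ would be a model, contradicting the minimality of $Z$. So $Z=X\cup S'$, and $U$ is $Q$-unfounded in $Y$ by Lemma~\ref{lem:shadow}(i).

For the if direction, the programs have the same models because the empty set is narrow. We verify the remaining condition of Proposition~\ref{prop:ue}, for both programs at once, by induction on the number of recursive components of $P$ and of $Q$ whose shadow is not included in the model $Y$.

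Let $U$ be nonempty and, say, $P$-unfounded in $Y$. By Lemma~\ref{lem:piece} we may assume that $U$ is a singleton or lies in a recursive component $C$ of $P$. A singleton is narrow and therefore $Q$-unfounded. So let $U\subseteq C$, and let $S$ be the shadow of $C$.

If $S\subseteq Y$, then $Y\setminus U$ includes $S$ and is a model by Lemma~\ref{lem:shadow}(i). It therefore satisfies $Q^{Y\setminus U}\supseteq Q^Y$, and $U$ is $Q$-unfounded in $Y$.

If $S\not\subseteq Y$, the induction hypothesis applies to the model $Y'=Y\cup S$, in which $U$ is $P$-unfounded by Lemma~\ref{lem:shadow}(iii). The hypothesis and Lemma~\ref{lem:piece} give a nonempty $V\subseteq U$ that is $Q$-unfounded in $Y'$ and is a singleton or lies in a recursive component of $Q$. Since $V\subseteq C$, it is narrow. A second use of the hypothesis gives a nonempty $W\subseteq V$ that is $P$-unfounded in $Y'$. By Lemma~\ref{lem:shadow}(iii), $W$ is $P$-unfounded in $Y$. Being narrow, it is also $Q$-unfounded in $Y$.
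\end{proof}

\begin{example}
The programs $\{a\vee b\la\}$ and $\{a\la\naf b;\ b\la\naf a\}$ differ only in the SE-model $(\emptyset,\{a,b\})$. It is not narrow, so they are uniformly equivalent. Now let
\[
P=\{a\la b;\ b\la a;\ c\la\naf a\},\qquad Q=\{a\la b;\ b\la a;\ a\vee c\la\}.
\]
These tame programs have the same models and the same unfounded singletons. Here $(\emptyset,\{a,b\})$ is narrow, and it is an SE-model of $P$ only. Accordingly, $\{a,b\}$ is an answer set of $Q$ only.
\end{example}

The characterization by UE-models in~\cite{EFW} involves a maximality condition, which need not survive the deletion of constants. Narrowness does survive it, and this gives small counterexamples.

\begin{theorem}\label{thm:small}
Let $P$ and $Q$ be tame programs with at most $k$ variables per rule. The following are equivalent:
\begin{itemize}
\item[(a)] $P\equiv_u Q$;
\item[(b)] $P\equiv_u Q$ holds over all domains of size at most $k$;
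\item[(c)] $P\equiv_u Q$ holds over all domains, finite or infinite.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b). If (c) fails over $D$, Theorem~\ref{thm:char} gives a narrow pair $(X,Y)$ in, say, $\SE(P_D)\setminus\SE(Q_D)$. Choose $r\in Q_D$ with $(X,Y)\notin\SE(\{r\})$, and let $E$ be the least domain containing the constants of $r$. Its size is at most $k$. The pair $(X|_E,Y|_E)$ is narrow and is an SE-model of $P_E$, but not of $r\in Q_E$. By Theorem~\ref{thm:char}, (b) fails.
\end{proof}

\section{Decidability and Complexity of Uniform Equivalence}\label{sec:dich}

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a nonempty family of schemes. Deciding $P\equiv_u Q$ for programs in the class defined by $\mathcal G$ is \coNEXP-complete if every scheme in $\mathcal G$ is tame. Otherwise it is undecidable, even if all predicates have arity at most two and $Q$ extends $P$ by one ground rule.
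\end{theorem}

Every program is a $G$-program for its own dependency graph $G$. The tame programs therefore form the largest class defined by schemes for which uniform equivalence is decidable. We prove the two parts of the theorem in turn.

\subsection{The Decidable Case}

If all schemes are tame, then so are $P$ and $Q$. By Theorems~\ref{thm:char} and~\ref{thm:small}, they are inequivalent iff some narrow pair over a domain of size at most $k$ is an SE-model of exactly one of them. Such a pair can be guessed and checked in exponential time. For propositional tame programs the same test is in coNP, whereas the general propositional problem is $\Pi_2^P$-complete~\cite{EFW}.

For hardness, take $\Sigma$ as in (F2), over a vocabulary with at least one constant. Write $\dom(\bar x)$ for the list of atoms $\dom(x)$ with $x$ in $\bar x$. Let $P_\Sigma$ contain the constraint $\la\naf\dom(c)$ for each constant $c$, and the constraint
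\[
\la\dom(\bar x),a_1,\dots,a_i,\naf b_1,\dots,\naf b_j
\]
for each clause $\neg a_1\vee\dots\vee\neg a_i\vee b_1\vee\dots\vee b_j$ with variables $\bar x$. Compare $P_\Sigma$ with its extension by the constraint with empty body. Neither program has intensional predicates, so both are $G$-programs for every $G$.

A model of $P_\Sigma$ induces a model of $\Sigma$ on the constants that satisfy $\dom$. Hence, if $\Sigma$ is unsatisfiable, neither program has a model, and they are even strongly equivalent. Otherwise a Herbrand model of $\Sigma$, together with all facts $\dom(c)$, is a finite input on which only $P_\Sigma$ has an answer set. \qed

\subsection{The Undecidable Case}\label{sec:undec}

Let $G\in\mathcal G$ fail to be tame. Then there are a recursive component $C$ and a walk $v_0\me v_1\pe\cdots\pe v_m$ with $v_0\in C$, such that $v_m=\bot$ or some edge leads from $v_m$ to a vertex $w_0\in C$. In the first case put $w_0=v_0$. Choose a closed walk
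\[
w_0\pe\cdots\pe w_{\ell-1}\pe w_0\qquad(\ell\ge1)
\]
that visits $v_0$, say $v_0=w_j$.

To \emph{stretch} a definite Horn program along this closed walk, replace each intensional predicate $p$ by $p^0$ in heads and by $p^{\ell-1}$ in bodies, and add the rules $p^{i+1}(\bar x)\la p^i(\bar x)$ for $0\le i<\ell-1$. The result is a $G$-program via $h(p^i)=w_i$.

Given $\Pi_1,\Pi_2$ as in (F1) and a new nullary atom $z$, let $L_0$ consist of
\begin{itemize}
\item the rules of $\Pi_1$, each with $z$ added to its body;
\item the rules of $\Pi_2$ and the rule $z\la\goal_2$;
\item the rule $z\la p(\bar x)$ for each intensional predicate $p$ of $\Pi_1$.
\end{itemize}
Let $L$ be the result of stretching $L_0$, and put $s=z^0$ and $g=\goal_1^{\,j}$. Every model of $L$ that contains $g$ contains $s$. Write $L(F)$ for the least model of $L\cup F$.

\begin{lemma}\label{lem:switch}
$\Pi_1\not\sqsubseteq\Pi_2$ iff some finite set $F$ of facts satisfies $s\notin L(F)$ and $g\in L(F\cup\{s\})$. In that case $F$ can be chosen to consist of extensional facts of $\Pi_1\cup\Pi_2$.
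\end{lemma}

\begin{proof}
Let $F$ witness $\Pi_1\not\sqsubseteq\Pi_2$. In $L(F)$ no copy of $\goal_2$ is derived and no rule from $\Pi_1$ fires, so $s\notin L(F)$. Adding $s$ enables the rules from $\Pi_1$, and $g$ is derived.

Conversely, let $F$ have the two properties, and let $F_0$ be its extensional part. As $s\notin L(F)$, the program $\Pi_2$ does not derive $\goal_2$ from $F_0$, and $F$ has no atom over a copy of an intensional predicate of $\Pi_1$. A derivation of $g$ from $F\cup\{s\}$ therefore yields a derivation of $\goal_1$ from $F_0$ in $\Pi_1$.
\end{proof}

Take new nullary atoms $t_1,\dots,t_m$ with $h(t_i)=v_i$, except that $t_m$ stands for the empty head if $v_m=\bot$. Let
\[
T=\{t_1\la\naf g\}\cup\{t_{i+1}\la t_i\mid 1\le i<m\}.
\]
Define $P$ and the rule $\rho$ by Table~\ref{tab:red}, and put $Q=P\cup\{\rho\}$. Both programs are $G$-programs. We show that $P\equiv_u Q$ iff $\Pi_1\sqsubseteq\Pi_2$.

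\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
case & $P$ & $\rho$\\ \hline
$v_m=\bot$ & $L\cup T$ & $s\la$\\
$v_m\pe w_0$ & $L\cup T\cup\{s\la t_m\}$ & $s\la$\\
$v_m\me w_0$ & $L\cup T$ & $s\la\naf t_m$\\
$v_m\de w_0$ & $L\cup T$ & $s\vee t_m\la$
\end{tabular}
\caption{The Reduction for the Four Violations of Tameness.}\label{tab:red}
\end{table}

Suppose $\Pi_1\not\sqsubseteq\Pi_2$. Take an extensional $F$ as in Lemma~\ref{lem:switch} and let $Y=L(F\cup\{s\})$. This set contains $g$ and $s$ but no $t_i$, and it is a model of $Q$. Every model of $Q^Y\cup F$ within $Y$ contains $s$ because of $\rho$, and hence equals $Y$. So $Y\in\AS(Q\cup F)$. However, $L(F)\subset Y$ is a model of $P^Y\cup F$, so $Y\notin\AS(P\cup F)$.

Conversely, suppose $P\not\equiv_u Q$. A model of $P$ either contains $g$, and then $s$, or it satisfies the head $t_m$. In each of the four cases it follows that the model satisfies $\rho$. Thus $P$ and $Q$ have the same models, and since $P\subseteq Q$, we have $\AS(P\cup F)\subseteq\AS(Q\cup F)$ for all $F$. So there are a finite $F$, a set $Y\in\AS(Q\cup F)$, and a model $X\subset Y$ of $P^Y\cup F$. By the minimality of $Y$, the rule $\rho$ survives in the reduct and $X$ violates $\rho^Y$. In particular $s\notin X$, whence $s\notin L(F)$.

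The set $X$ does not satisfy the head $t_m$. That is impossible in the first case, would give $s\in X$ in the second, would remove $\rho$ from the reduct in the third, and would satisfy $\rho^Y$ in the fourth. Consequently $X$ satisfies no $t_i$, and $F\subseteq X$ contains none. The rule $t_1\la\naf g$ must then be deleted by the reduct, so $g\in Y$ and therefore $s\in Y$. Now $L(F\cup\{s\})$ is a subset of $Y$ that contains no $t_i$ and satisfies $Q^Y\cup F$. It equals $Y$ by minimality, so it contains $g$. Lemma~\ref{lem:switch} gives $\Pi_1\not\sqsubseteq\Pi_2$, which completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
The reduction does not rely on the free use of extensional predicates. They occur only positively, in rules whose head is mapped to $w_0$, and can all be mapped to $w_{\ell-1}$. The boundary of decidability is thus unchanged if $h$ is required to be a homomorphism on the entire dependency graph.

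\section{Relativized Notions of Strong and Uniform Equivalence}\label{sec:rel}

Given a set $A$ of predicates, we call the predicates in $A$ and their atoms \emph{open}, and the others \emph{internal}.

\begin{definition}
A \emph{marked scheme} is a pair $(G,I)$, where $G$ is a scheme and $I$ is a set of vertices other than $\bot$, none of them incident with a disjunctive edge. A program is a \emph{$(G,I)$-program for $A$} if the extensional predicates occurring in it are open, and it is a $G$-program via a map $h$ such that $h(p)\in I$ iff $p$ is internal.
\end{definition}

The restriction on $I$ means that an internal atom never shares a head with another atom. If no negative edge leaves $I$, the \emph{contraction} $G/I$ is the scheme on the vertices outside $I$ that has an edge from $p$ to $q$ for every nonempty walk from $p$ to $q$ in $G$ whose inner vertices all lie in $I$. Its kind is that of the first edge of the walk; the later edges are necessarily positive. Consider the following conditions.
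\begin{itemize}
\item[$(G_0)$] No cycle of positive edges lies within $I$.
\item[$(G_u)$] $\Sh(I)=\emptyset$, and $G/I$ is tame.
\item[$(G_s)$] $\Sh(I)$ contains neither $\bot$ nor a vertex of $I$, and no negative edge starts in $\Sh(I)$.
\end{itemize}

\begin{theorem}\label{thm:rel}
Let $e\in\{s,u\}$, and let $\mathcal G$ be a nonempty family of marked schemes (so that internal predicates do not occur in disjunctive heads). Consider the problem of deciding $P\equiv_e^A Q$, given $A$ and programs $P,Q$, each of which is a $(G,I)$-program for $A$ with some $(G,I)\in\mathcal G$. This problem is \coNEXP-complete if all members of $\mathcal G$ satisfy $(G_0)$ and $(G_e)$, and undecidable otherwise.
\end{theorem}

Condition $(G_u)$ implies $(G_s)$, but not conversely. The \coNEXP-hardness is shown by the programs $P_\Sigma$ above, with all predicates open. We turn to the upper bounds and then to undecidability.

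\subsection{Eliminating Internal Predicates}

As with tameness, the three conditions pass from a marked scheme to the dependency graphs of its programs, with the internal predicates marked. Assume that the graphs of $P$ and $Q$ satisfy $(G_0)$ and $(G_s)$. A rule with an internal head is then normal, and all its negated atoms are open.

Let $X\subseteq Y$ be finite sets of open atoms. Define $\delta_P(X,Y)$ as the least set $\Delta$ of internal atoms that contains the head of every instance $r$ of $P$ with an internal head, $B^+(r)\subseteq X\cup\Delta$, and $B^-(r)\cap Y=\emptyset$. Put $\delta_P(Y)=\delta_P(Y,Y)$. An instance $r$ without an internal head is \emph{violated at $(X,Y)$} if
\[
B^+(r)\subseteq X\cup\delta_P(X,Y),\qquad B^-(r)\cap(Y\cup\delta_P(Y))=\emptyset,\qquad H(r)\cap X=\emptyset.
\]
We write $(X,Y)\Vdash P$ if there is no such instance. By safety, these notions do not depend on the domain. We call $Y$ an \emph{open model} of $P$ if $(Y,Y)\Vdash P$. The programs \emph{agree at $Y$} if $\delta_P(Y)=\delta_Q(Y)$ and, for all $X\subseteq Y$, we have $(X,Y)\Vdash P$ iff $(X,Y)\Vdash Q$.

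If no internal predicate is negated, we also define the \emph{unfolding} $P^\circ$. In the rules without an internal head, repeatedly resolve an internal body atom with all the rules whose head unifies with it. Then discard the rules with internal heads. By $(G_0)$ this ends in a safe program over $A$, and by construction $X\models(P^\circ)^Y$ iff $(X,Y)\Vdash P$.

\begin{lemma}\label{lem:elim}
Under the above assumptions:
\begin{itemize}
\item[(a)] $P\equiv_s^A Q$ holds over a finite domain $D$ iff the programs agree at every $Y\subseteq\At_D$ that is an open model of one of them.
\item[(b)] If no internal predicate is negated, then $P\equiv_u^A Q$ iff $P^\circ\equiv_u Q^\circ$ and $\delta_P(Y)=\delta_Q(Y)$ for all open models $Y$ of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z$ have open part $Y$. Every model of $P^Z$ with open part $X\subseteq Y$ includes $X\cup\delta_P(X,Y)$. This subset is again a model of $P^Z$, because it is closed under the rules with internal heads and all other head atoms are open. Hence $(Z,Z)$ is an $A$-SE-model of $P$ iff $Y$ is an open model and $Z=Y\cup\delta_P(Y)$. For such $Z$, a set $X\subseteq Y$ is the open part of a model of $P^Z$ within $Z$ iff $(X,Y)\Vdash P$. Now (a) follows from Proposition~\ref{prop:ase}.

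In the situation of (b), the same observations give
\[
\AS(P\cup F)=\{Y\cup\delta_P(Y)\mid Y\in\AS(P^\circ\cup F)\}
\]
for all finite sets $F$ of open facts. Every open model $Y$ is an answer set of $P^\circ\cup Y$, and (b) follows.
\end{proof}

Let $n\ge2$ bound the size of $P\cup Q$. By $(G_0)$, derivation trees of internal atoms have depth and branching at most $n$. So a rule instance, together with derivations of its internal positive body atoms, involves at most $N=n^{n+2}$ constants. Put $M=N+Nn(N+n)^n$, which is exponential in a polynomial of $n$.

\begin{lemma}\label{lem:restr}
Let $X\subseteq Y\subseteq\At_D$ be sets of open atoms, with $D$ finite, and let $E_0\subseteq E$ range over subdomains of $D$.
\begin{itemize}
\item[(i)] $\delta_P(X|_{E_0},Y|_E)\subseteq\delta_P(X,Y)$. An atom of the right-hand side belongs to the left-hand side whenever $E_0$ contains the constants of one of its derivations.
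\item[(ii)] If $(X,Y)\not\Vdash P$, there is an $E_0$ of size at most $N$ with $(X|_{E_0},Y|_E)\not\Vdash P$ for all $E\supseteq E_0$.
\item[(iii)] If $(X,Y)\Vdash P$ and $E_0$ has size at most $N$, there is an $E\supseteq E_0$ of size at most $M$ with $(X|_{E_0},Y|_E)\Vdash P$.
\end{itemize}
\end{lemma}

\begin{proof}
By safety, a derivation from $X|_{E_0}$ uses only atoms over $E_0$, on which $Y|_E$ and $Y$ coincide. This gives (i). For (ii), let $E_0$ contain the constants of a violated instance and of derivations of its internal positive body atoms. By (i), applied to $(X,Y)$ and to $(Y,Y)$, the instance remains violated.

For (iii), add to $E_0$ the constants of one derivation of each atom in $\delta_P(Y)|_{E_0}$. There are at most $n(N+n)^n$ such atoms. Then $\delta_P(Y|_E)$ and $\delta_P(Y)$ coincide on $\At_{E_0}$. An instance violated at $(X|_{E_0},Y|_E)$ lies over $E_0$ by safety, and would thus be violated at $(X,Y)$.
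\end{proof}

\subsection{The Decidable Cases}

\paragraph{Relativized uniform equivalence.}
Assume $(G_0)$ and $(G_u)$, and apply Lemma~\ref{lem:elim}(b). The contracted dependency graphs of $P$ and $Q$ are tame and include the dependency graphs of $P^\circ$ and $Q^\circ$. The unfolded rules have at most $N$ variables. By Theorems~\ref{thm:char} and~\ref{thm:small}, used with the contracted graphs, $P^\circ\not\equiv_u Q^\circ$ iff some narrow pair over a domain of size at most $N$ is an SE-model of exactly one unfolding.

The open models of $P$ are the finite models of $P^\circ$, so they are closed under restriction to subdomains. If $\delta_P$ and $\delta_Q$ differ on one of them, they therefore differ on one over a domain of size at most $N$, by Lemma~\ref{lem:restr}(i). Witnesses of both kinds can be guessed and checked in exponential time by computing $\delta$ and $\Vdash$, without constructing the unfoldings. This proves membership in \coNEXP.

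\paragraph{Relativized strong equivalence.}
Here internal predicates may be negated. An open model can then be forced to supply witnesses for all its elements, so its restrictions need not be open models. Shadows again remove the difficulty.

\begin{lemma}\label{lem:rse}
Assume $(G_0)$ and $(G_s)$. If $P\equiv_s^A Q$ holds over all domains of size at most $M$, then $P\equiv_s^A Q$.
\end{lemma}

\begin{proof}
Fix a finite domain $D$, and call a subdomain \emph{small} if its size is at most $M$. Over small domains the programs have the same open models and agree at them. Call a set $Y$ of open atoms \emph{hereditary} if $Y|_E$ is an open model for every small $E$.

The programs agree at every hereditary $Y$. Indeed, each atom of $\delta_P(Y)$ lies in $\delta_P(Y|_E)=\delta_Q(Y|_E)\subseteq\delta_Q(Y)$ for some small $E$. If $(X,Y)\Vdash P$ and $(X,Y)\not\Vdash Q$, then Lemma~\ref{lem:restr}(ii) for $Q$, followed by (iii) for $P$, contradicts agreement at $Y|_E$ for some small $E$. The other directions are symmetric.

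Let $S,S'\subseteq\At_D$ be the shadows of the sets of internal predicates in the graphs of $P$ and $Q$. By $(G_s)$, the atoms of $S$ are open, and in $P$ they occur neither under negation nor in rules with internal heads. Hence, for $X\subseteq Y$,
\begin{equation}\label{eq:one}
\delta_P(Y\cup S)=\delta_P(Y),\qquad\text{and}\qquad (X,Y)\Vdash P\ \text{ iff }\ (X,Y\cup S)\Vdash P.
\end{equation}
Moreover, for every subdomain $E$ of $D$,
\begin{equation}\label{eq:two}
(X,Y)\Vdash P\quad\text{implies}\quad((X\cup S)|_E,(Y\cup S)|_E)\Vdash P.
\end{equation}
To see this, take an instance violated at the latter pair. It lies over $E$, so it has no head atom in $S$. By the definition of the shadow, which does not contain $\bot$, the instance has no body atom in $S$ and no negated internal atom. As $\delta_P(X\cup S,Y\cup S)=\delta_P(X,Y)$, Lemma~\ref{lem:restr}(i) shows that it is violated at $(X,Y)$. Both statements hold likewise for $Q$ and $S'$.

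Now let $Y$ be an open model of, say, $P$, and put $Z=Y\cup S\cup S'$. By (\ref{eq:two}), $Y\cup S$ is a hereditary open model of $P$, and thus also of $Q$. By (\ref{eq:two}) for $Q$, the set $Z$ is hereditary.

We claim that $Y\cup S'$ is hereditary as well. By (\ref{eq:one}) and agreement at $Y\cup S$, we have $(Y,Y\cup S)\Vdash Q$. For small $E$, statement (\ref{eq:two}) for $Q$ gives $((Y\cup S')|_E,Z|_E)\Vdash Q$. By agreement at $Z|_E$, the same holds for $P$. Then (\ref{eq:one}), applied over $E$, shows that $(Y\cup S')|_E$ is an open model of $P$, as claimed.

Finally, consider the sequence of programs and sets
\[
(P,Y),\ (P,Y\cup S),\ (Q,Y\cup S),\ (Q,Z),\ (P,Z),\ (P,Y\cup S'),\ (Q,Y\cup S'),\ (Q,Y).
\]
Consecutive entries have the same value of $\delta$ and, for each $X\subseteq Y$, the same truth value of $\Vdash$. This follows alternately from (\ref{eq:one}) and from agreement at hereditary sets. So the programs agree at $Y$, and Lemma~\ref{lem:elim}(a) applies.
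\end{proof}

A disagreement at an open model over a domain of size at most $M$ can be guessed and checked in exponential time. This proves membership in \coNEXP.

\subsection{The Undecidable Cases}

Let $(G,I)$ violate $(G_0)$ or $(G_e)$. One of the following three situations then applies.

\paragraph{A positive cycle lies within $I$.}
Obtain $P$ and $Q$ by stretching $\Pi_1\cup\Pi_2$ and $\Pi_1\cup\Pi_2\cup\{\goal_2\la\goal_1\}$ along the cycle, and let $A$ consist of the extensional predicates. By splitting, the answer sets of $P\cup R$ are the least models of $P\cup F$ for $F\in\AS(R)$, and similarly for $Q$. For either value of $e$, we thus have $P\equiv_e^A Q$ iff $\Pi_1\sqsubseteq\Pi_2$.

\paragraph{The condition on $\Sh(I)$ fails.}
There is then a walk $v_0\me v_1\pe\cdots\pe v_m$ with $v_0\in I$ such that (1) $v_m\in I\cup\{\bot\}$, or (2) $e=u$ and $m=1$, or (3) there is an edge $v_m\me v_{m+1}$. Take a new nullary atom $t_j$ for each $v_j$ with $j\ge1$. It is internal iff $v_j\in I$, and stands for the empty head if $v_j=\bot$.

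Let $\varphi$ be a sentence as in (F3). Let $P$ consist of the constraints of $P_\Sigma$, each given the head $t_1$, and the rules
\[
p_i(\bar x)\la f_i(\bar x,y),\dom(y);\qquad t_1\la\dom(\bar x),\naf p_i(\bar x);\qquad t_{j+1}\la t_j\quad(1\le j<m).
\]
The new predicates $p_i$ are internal and are mapped to $v_0$, and the extensional predicates are open. Let $Q$ extend $P$ by $t_m\la$ in cases (1) and (2), and by $t_{m+1}\la\naf t_m$ in case (3).

If $\varphi$ has a finite model, let $F$ describe it, with $\dom$ as its universe. Then $P\cup F$ has an answer set without any $t_j$. It violates the added rule, so $P\not\equiv_e^A Q$.

Suppose that $\varphi$ has no finite model, and let $R$ be a permitted context. Since $R$ does not mention $p_i$, an answer set contains $p_i(\bar c)$ only if it contains $f_i(\bar c,d)$ and $\dom(d)$ for some $d$. It must therefore make the body of some rule for $t_1$ true, as otherwise it would describe a finite model of $\varphi$. This holds for $P\cup R$, for $Q\cup R$, and for the program $P^-$ obtained from $P\cup R$ by deleting the rules with head $t_m$.

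If $v_m=\bot$, neither $P\cup R$ nor $Q\cup R$ has an answer set. In case (3), every answer set of either program contains $t_m$, so the added rule vanishes from the reduct. In the remaining cases, $t_m$ occurs in no body and occurs in $R$ at most as a fact. By splitting, both programs then have exactly the answer sets $Y\cup\{t_m\}$ with $Y\in\AS(P^-)$. Thus $P\equiv_e^A Q$ in all cases.

\paragraph{The contraction is not tame.}
Here $e=u$ and $\Sh(I)=\emptyset$. Take the $G/I$-programs $P$ and $Q$ of Section~\ref{sec:undec}, with all their predicates open. Suppose that a body literal $\lambda$, with variables $\bar x$, uses an edge of $G/I$ that comes from a walk with $d\ge1$ inner vertices. Replace $\lambda$ by $q_d(\bar x)$ and add, to both programs, the rules
\[
q_1(\bar x)\la\lambda;\qquad q_{i+1}(\bar x)\la q_i(\bar x)\quad(1\le i<d).
\]
The $q_i$ are new internal predicates, mapped to the inner vertices. These rules are safe because all negative literals of $P$ and $Q$ are ground. We obtain two $(G,I)$-programs with the same function $\delta$, whose unfoldings are $P$ and $Q$. By Lemma~\ref{lem:elim}(b), they are uniformly equivalent relative to $A$ iff $P\equiv_u Q$. This completes the proof of Theorem~\ref{thm:rel}. \qed

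\section{Semantically Restricted Classes of Programs}\label{sec:sem}

In this section, programs are normal and constraint-free. Call $P$ \emph{deterministic} if $P\cup F$ has exactly one answer set, denoted $P(F)$, for every finite set $F$ of facts. Let $\gamma_{P,F}(Z)$ be the least model of $P^Z\cup F$. The well-founded model of $P\cup F$ is total iff the least fixpoint of $\gamma_{P,F}^2$ is a fixpoint of $\gamma_{P,F}$, and this fixpoint is then the unique answer set~\cite{VRS,VG}. Call $P$ \emph{total} if this is so for every finite $F$, intensional facts included.

Stratified programs are total, and total programs are deterministic. A total program need not be tame, as $\{b\la a,\naf c;\ c\la b,\naf a;\ a\la c,\naf b\}$ shows. In the next theorem, totality and determinism are promises about the input, which an algorithm is not required to verify.

\begin{theorem}\label{thm:total}
For constraint-free normal programs, the following holds.
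\begin{itemize}
\item[(a)] Total programs with at most $k$ variables per rule are uniformly equivalent iff they are so over all domains of size at most $k$. Their uniform equivalence can thus be decided in \coNEXP.
\item[(b)] Uniform equivalence of deterministic programs is undecidable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We use a confluence argument. Write $F+a$ for $F\cup\{a\}$. An answer set remains one when one of its atoms is added as a fact, so $a\in P(F)$ implies $P(F+a)=P(F)$. Put $O_P(F)=\gamma_{P,F}(F)$. The definitions and safety give
\[
P(F)\subseteq O_P(F),\qquad O_P(F|_E)\subseteq O_P(F),\qquad O_P(F+b)\subseteq O_P(F)\ \text{ for } b\in O_P(F).
\]
Say that $P$ \emph{forces} $a\notin F$ at $F$ if $a$ is the head of an instance $r$ with $B^+(r)\subseteq F$ and $B^-(r)\cap O_P(F)=\emptyset$. Then $a\in P(F)$, and also $a\in P(F+b)$ for every $b\in O_P(F)$. If $P$ forces nothing at $F$, then $\gamma_{P,F}^2(F)=F$. As every fixpoint includes $F$, this is the least one, and totality gives $P(F)=F$.

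Assume equivalence over all domains of size at most $k$, and fix a finite $D$. We prove $P(F)=Q(F)$ for $F\subseteq\At_D$ by induction on $|\At_D\setminus F|$. If neither program forces an atom, both sides equal $F$. Otherwise let, say, $Q$ force $b$ by an instance over a domain $E$ of size at most $k$. It also forces $b$ at $F|_E$, so
\[
b\in Q(F|_E)=P(F|_E)\subseteq O_P(F).
\]
In particular $O_P(F)\ne F$, so $F$ is not a model of $P$, and $P$ forces some atom $a$. Symmetrically, $a\in O_Q(F)$. Hence $a\in P(F+b)$ and $b\in Q(F+a)$. With the induction hypothesis we obtain
\begin{align*}
P(F)&=P(F+a)=Q(F+a)=Q(F+a+b)\\
&=P(F+a+b)=P(F+b)=Q(F+b)=Q(F).
\end{align*}
For the complexity bound, guess $F$ over a domain of size $k$ and compute both well-founded models.

(b) Let $K$ be the union of three copies of the program $L_0$ of Section~\ref{sec:undec}, sharing only their extensional predicates. Let $s_i$ and $g_i$ be the $i$-th copies of $z$ and $\goal_1$. Define
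\begin{align*}
P_0&=K\cup\{s_2\la\naf g_1,\naf g_3;\ \ s_1\la g_2\},\\
P&=P_0\cup\{s_1\la\naf s_2,\naf s_3\},\\
Q&=P_0\cup\{s_3\la\naf s_1,\naf s_2\}.
\end{align*}
Given $F$, let $J$ be the set of those $s_i$ that lie in the least model of $K\cup F$. Say that $F$ \emph{succeeds} if $\Pi_1$ derives $\goal_1$ from its extensional part. Every answer set is the least model of $K\cup F$ together with some of the $s_i$. If $s_i\in J$, the value of $g_i$ is fixed by $F$, and it is true if $F$ succeeds. If $s_i\notin J$, then $s_i$ can first be derived only by a rule outside $K$, and $g_i$ holds iff $s_i$ holds and $F$ succeeds.

Suppose $J\ne\emptyset$. Each of the two rules outside $P_0$ is then blocked or has its head in $J$, so $P$ and $Q$ both behave like $P_0$. The answer set is unique:
\begin{itemize}
\item If $s_2\in J$, the only rule of $P_0$ with negation is redundant.
\item If $s_1\in J$, the values of $g_1$ and $g_3$ are fixed and determine that of $s_2$.
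\item If $J=\{s_3\}$ and $F$ succeeds, then $g_3$ holds and neither $s_2$ nor $s_1$ is derived.
\item If $J=\{s_3\}$ and $F$ does not succeed, then $g_1$, $g_2$, and $s_1$ are false, and $s_2$ holds iff $g_3$ does not.
\end{itemize}

Suppose $J=\emptyset$. If $F$ does not succeed, both programs have only the answer set generated by $s_2$. If $F$ succeeds, then $s_2$ would yield $g_2$, $s_1$, and $g_1$, which blocks its own rule. So $s_2$ is false. The only answer set of $P\cup F$ is then generated by $s_1$, and the only answer set of $Q\cup F$ by $s_3$.

Thus $P$ and $Q$ are deterministic, and they differ iff some $F$ succeeds with $J=\emptyset$. By Lemma~\ref{lem:switch} with $\ell=1$, this happens iff $\Pi_1\not\sqsubseteq\Pi_2$.
\end{proof}

\section{Conclusion and Further Work}\label{sec:concl}

For classes of safe, function-free programs defined by schemes, uniform equivalence is decidable exactly when no shadow of a recursive component reaches a constraint or feeds back into that component. In the decidable case it amounts to strong equivalence restricted to narrow SE-models. This answers the question of Eiter, Fink, and Woltran for these classes. For the relativized notions, the answer is complete as long as internal predicates stay out of disjunctive heads.

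Three issues are not settled here. First, we have not classified relativized equivalence when internal predicates occur in disjunctive heads. Their values are then no longer determined by the open atoms, and Lemma~\ref{lem:elim} does not apply. Second, we compare entire answer sets, and equivalence after projection needs a separate analysis. Third, the dichotomy concerns classes closed under homomorphic preimages. It would be useful to know how tameness combines with restrictions on arities or guards, so that some encodings with reachability constraints could be covered as well.

\end{document}
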